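# Limits of the Combined $L_0$ and $L_1$ Penalty for Classifying Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wu (2007) combined the $L_0$ and $L_1$ penalties for the support vector machine (SVM), partly to resolve the ties that the $L_0$ penalty leaves on separable data. We study how small the resulting test error can be made. Suppose that there are $p$ variables in $[-1,1]$, and that the classes are separated with unit margin by a linear function with at most $k$ nonzero coefficients and $L_1$ norm at most $B$. Let $k\ge4$, let $B$ be a large enough constant, and let the sample size satisfy $n\le p$, with $\log p$ at most a small power of $n$.

We construct a distribution on which, with probability tending to one, every global solution has test error of order at least $\min(k,\log n)(\log p)/n$, however the penalty is tuned. The bound holds simultaneously for all penalties that apply one nondecreasing concave function to the size of each coefficient, and the combined penalty attains it. In comparison, the hard-margin SVM with the convex $L_q$ penalty, $q=1+1/\log p$, has expected error $O((\log p)/n)$. Concave penalties thus lose a factor of order $\log n$ once $k\ge\log n$. For the $L_1$ SVM we also let $B$ grow like a small power of $n$, with $k\ge2B$, and show that the classical margin bound $B^2(\log n)(\log p)/n$ gives its exact worst-case order.

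**Key Words:** Classification, concave penalty, lower bound, margin, SVM, variable selection.

## 1 Introduction

A linear classifier predicts a label $y\in\{\pm1\}$ by the sign of $b+\mathbf x^T\mathbf w$. The SVM fits it by minimizing the hinge loss plus a penalty on $\mathbf w$ (Vapnik, 1998). When variable selection is wanted, the usual $L_2$ penalty is replaced by the $L_1$ penalty or by a concave approximation to the $L_0$ penalty (Bradley and Mangasarian, 1998). Zhang et al. (2016) and Dedieu et al. (2021) give statistical guarantees for such classifiers under regularity conditions.

Liu and Wu (2007) observed that the $L_0$ SVM cannot choose among the many classifiers of the same size that separate a training set. They added an $L_1$ term and computed global solutions by mixed integer programming. In their nearly separable example, the test errors were 0.0109 for the approximate $L_0$ penalty, 0.0072 for the $L_1$ penalty, and between 0.0053 and 0.0061 for the combinations. They also suggested that the weight of the two terms would ideally be tuned. Their theory concerns least squares, which leaves open how accurate this SVM can be.

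Two upper bounds are classical. Suppose that $p\ge n$, that the variables are bounded, and that the classes are separable. A separating classifier with $k$ variables has error $O(k(\log p)/n)$ (Blumer et al., 1989). One with unit margin and $L_1$ norm $B$ has error $O(B^2(\log n)(\log p)/n)$ (Schapire et al., 1998; Breiman, 1999). These bounds cover all such classifiers, and an optimizer might do better. For the $L_2$ SVM it does: the logarithm in the corresponding uniform bounds can be removed (Vapnik, 1998; Bousquet et al., 2020; Hanneke and Kontorovich, 2026).

The closest lower bounds come from boosting. Grønlund et al. (2019) showed that *some* voting classifier with a large margin can incur the extra logarithm. Høgsgaard et al. (2023) showed that AdaBoost incurs it when its weak learner is chosen adversarially. These results do not concern exact solutions of a penalized problem over all available variables. Stojanovic et al. (2024) analyzed the exact $L_1$ solution, but for Gaussian variables, where the population has no margin.

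In this paper, we show that the extra logarithm is incurred by *every* exact solution, for *every* concave penalty, on a single distribution. To our knowledge, this is new even for the $L_1$ SVM. Since one event covers all penalties, no method of tuning avoids the loss. Our construction uses rare points that the training set misses, a device that appears in Auer and Ortner (2007) and in the boosting papers above. The new step is to force every optimizer to misclassify many of those points.

Section 2 describes the setting, and Section 3 states the lower bounds together with upper bounds for comparison. Section 4 constructs the distribution. Section 5 discusses the scope of the results, and the proofs are in the Appendix.

## 2 Regularization in the Separable Case

Let $\{\mathbf x_i,y_i\}_{i=1}^n$ be drawn independently from a distribution $P$ on $[-1,1]^p\times\{\pm1\}$. The test error of $f(\mathbf x)=b+\mathbf x^T\mathbf w$ is $\mathrm{err}(f)=P(yf(\mathbf x)\le0)$. We write $P\in\mathcal P(k,B)$ if there is a pair $(b^*,\mathbf w^*)$ such that

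$$y(b^*+\mathbf x^T\mathbf w^*)\ge1\ \text{ almost surely},\qquad \|\mathbf w^*\|_0\le k,\qquad \|\mathbf w^*\|_1\le B .$$

These are the distributions for which a combination of the two penalties seems best suited.

We consider the problem

$$\min_{b,\mathbf w}\ \frac1n\sum_{i=1}^n\big[1-y_i(b+\mathbf x_i^T\mathbf w)\big]_+ +\sum_{j=1}^p\rho(|w_j|). \tag{1}$$

A *solution* always means a global minimizer. We call $\rho$ a *concave penalty* if it is concave and nondecreasing on $[0,\infty)$, satisfies $\rho(0)=0$, and is not identically zero. A jump at the origin is allowed, and tuning parameters are absorbed into $\rho$. The $L_0$, $L_1$ and SCAD penalties and the bridge penalties with exponent below one all qualify. So does the combined penalty $CL_\gamma^\epsilon$ of Liu and Wu (2007), for which

$$\rho(t)=\lambda\{(1-\gamma)\min(t/\epsilon,1)+\gamma t\},\qquad \lambda>0,\quad \epsilon>0,\quad 0\le\gamma\le1. \tag{2}$$

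Throughout, $\nu=\min(n,p)$, $\log$ is the natural logarithm, and $c$ and $C$ are positive absolute constants.

## 3 Bounds on the Test Error

### 3.1 Lower Bounds

**Theorem 1** *There are a constant $c>0$ and a sequence $\delta_\nu\to0$ with the following property. Suppose that $k\ge4$, $B\ge2002$ and $B^2\log p\le\nu^{1/20}$. Then for some $P\in\mathcal P(k,B)$, with probability at least $1-\delta_\nu$,*

$$\mathrm{err}(\hat f)\ \ge\ c\,\min(k,\,B\log\nu)\,\frac{\log p}{n}$$

*holds simultaneously for all concave penalties $\rho$ and all solutions $\hat f$ of (1).*

The distribution does not depend on $\rho$. Hence the bound applies when $(\lambda,\gamma,\epsilon)$ is selected on a tuning set of any size, or even with knowledge of $P$. It also applies however ties between solutions are broken.

Liu and Wu (2007) keep $\epsilon$ fixed at 0.01. The penalty is then linear on a fixed interval, and more can be said.

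**Theorem 2** *Fix $\epsilon>0$. There are an absolute constant $c>0$ and a sequence $\delta_\nu\to0$, depending only on $\epsilon$, with the following property. Suppose that $B\ge2002$, $k\ge B(1+1/\epsilon)$ and $B^2\log p\le\nu^{1/20}$. Then for some $P\in\mathcal P(k,B)$, with probability at least $1-\delta_\nu$,*

$$\mathrm{err}(\hat f)\ \ge\ c\,B^2\,\frac{(\log\nu)(\log p)}{n}$$

*holds simultaneously for all concave penalties that are linear on $[0,\epsilon]$ and all solutions $\hat f$ of (1).*

Theorem 2 covers (2) for all $\lambda$ and $\gamma$. Taking $\epsilon=1$ shows that it covers the whole solution path of the $L_1$ SVM whenever $k\ge2B$.

### 3.2 Upper Bounds

The next two theorems use standard arguments. We include them to show what the lower bounds mean.

**Theorem 3** *Let $n\ge2$, $k\ge1$, $B\ge1$ and $P\in\mathcal P(k,B)$. Use penalty (2) with $\lambda\le1/\{2n(k+B)\}$. With probability at least $1-1/n$, every solution satisfies*

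*(a) $\mathrm{err}(\hat f)\le Ck\log(np)/n$, if $\gamma\le\min(1/2,k/B)$ and $\epsilon\le(k\log n)^{-1/2}$;*

*(b) $\mathrm{err}(\hat f)\le CB^2(\log n)\log(np)/n$, if $\gamma=1$.*

Suppose that $p\ge n$. Theorems 1 and 3 then agree up to a constant factor if $B$ is bounded or if $k\le B\log n$. In these cases the combined penalty has the best worst-case order among all concave penalties. That order is already reached at $\gamma=0$ or at $\gamma=1$, so intermediate weights cannot improve it. Theorems 2 and 3(b) also agree, and give the exact order for the $L_1$ SVM.

A slightly convex penalty behaves differently. Let $\hat f_q$ minimize $\|\mathbf w\|_q$ subject to $y_if(\mathbf x_i)\ge1$ for all $i$. If only one label is observed, take $\hat f_q$ to be that label.

**Theorem 4** *Let $n\ge2$, $p\ge3$, $q=1+1/\log p$ and $P\in\mathcal P(k,B)$. Then*

$$E\,P\big(y\hat f_q(\mathbf x)\le1/2\big)\ \le\ \frac{120B^2\log p+1}{n+1}.$$

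The proof adapts the leave-one-out method of Vapnik (1998), which Zhang (2002) extended to other convex penalties. The choice of $q$ comes from online learning (Gentile, 2003).

For bounded $B$ and $k\ge\log\nu$, the bound of Theorem 1 exceeds that of Theorem 4 by a factor of order $\log\nu$. Sparsity alone does not explain this gap. By Lemma 3 in the Appendix, $\hat f_q$ can be randomly thinned to $O(B^2\log n)$ variables while its bound on the expected error grows by only $n^{-3}$.

## 4 Constructing the Distribution

The construction has two integer parameters $T$ and $m$, which satisfy

$$T\ge1,\qquad T^2\log p\le\nu^{1/20},\qquad 1\le m\le\Lambda:=\lfloor0.1\log_2\nu\rfloor. \tag{3}$$

We assume that $\nu$ is large. The only point with label $-1$ is the origin. Each positive point $\mathbf x$ is specified by the linear form $\mathbf w\mapsto\mathbf x^T\mathbf w$, which we call its *score*. The intercept will be $-1$, so a positive point has zero loss if its score is at least 2 and is misclassified if its score is below 1.

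There are two parts, built on disjoint sets of variables. Part I handles penalties that are not linear on $[0,400/m]$, and Part II handles those that are. One further variable has coefficient $w_0$, and the point with score $w_0$ is called the *probe*. Its role is to exclude very heavy penalization.

### 4.1 Panels and Anchors

A *panel* consists of $m$ disjoint groups of variables. Let $v_g$ be the sum of the coefficients in group $g$, and put

$$V=\sum_{g=1}^m v_g,\qquad D=\sum_{g=1}^m|v_g-V/m|.$$

For each $\boldsymbol\eta\in\{\pm1\}^m$, the panel has an *anchor* point with score

$$\frac1A\Big\{V+32\sum_{g=1}^m\eta_g(v_g-V/m)\Big\}. \tag{4}$$

The smallest anchor score is $(V-32D)/A$. Classifying the anchors correctly therefore requires the weight to be spread almost evenly over the groups. Each part has $T$ panels, with $A=800$ in Part I and $A=100$ in Part II.

### 4.2 Part I: Nonlinear Penalties

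Set

$$\ell=\lfloor\Lambda/m\rfloor,\qquad L=m\ell,\qquad d=\lfloor(\log_2p)/(2\ell)\rfloor .$$

Then $\Lambda/2\le L\le\Lambda$ and $d\ell\ge(\log p)/4$. We index the coordinates of $\mathbf R^L$ by pairs $(g,l)$ with $g\le m$ and $l\le\ell$.

Let $\mathcal C$ be a maximal subset of $\{\pm1\}^L$ whose distinct members have inner product at most $L/4$. By Hoeffding's inequality, each member has a larger inner product with at most a fraction $e^{-L/32}$ of the cube. Hence $|\mathcal C|\ge e^{L/32}$. Call $\boldsymbol\pi\in\{\pm1\}^L$ *remote* if $\boldsymbol\pi^T\boldsymbol\kappa\le3L/4$ for every $\boldsymbol\kappa\in\mathcal C$.

In each panel of Part I, group $g$ contains one variable for every matrix $s\in\{\pm1\}^{d\times\ell}$, with coefficient $w_{gs}$. For $i=1,\dots,d$, define $\mathbf u_i\in\mathbf R^L$ by

$$u_{i,(g,l)}=\frac1\ell\sum_s s_{il}\,w_{gs}.$$

The $i$th *block* of the panel consists of the following points.

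- For each remote $\boldsymbol\pi$, a *guard* with score $\frac12\big(\frac78V-\boldsymbol\pi^T\mathbf u_i\big)$.
- For each $\boldsymbol\kappa\in\mathcal C$, a *rare point* with score $\frac12\big(\frac12V-\boldsymbol\kappa^T\mathbf u_i\big)$.

Using two opposite matrices in each group makes every $\mathbf u_i$ vanish and gives a perfect classifier. A nonlinear penalty prefers one variable per group. That choice causes an error in every block, but the errors can be placed on points absent from the training set.

### 4.3 Part II: Linear Penalties

Set

$$N=\lfloor\nu^{1/10}\rfloor,\qquad J=\lfloor\sqrt p\rfloor,\qquad r=T^2(\log p)/16,\qquad \sigma=8r/N.$$

By (3), $r/N\le\nu^{-1/20}$ and $\sigma<1$. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J\in\{\pm1\}^N$ be vectors to be chosen in Lemma 2, and let $\bar\xi_j$ be the average entry of $\boldsymbol\xi_j$. Put $\mathbf h_0=\mathbf 0$ and $\mathbf h_j=(\boldsymbol\xi_j-\bar\xi_j\mathbf 1)/4$.

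Group $g$ of panel $t$ contains $J+1$ variables, with coefficients $w_{tgj}$ for $j=0,\dots,J$. Summing over all of Part II, define

$$U=\frac1{200T}\sum_{t,g,j}w_{tgj},\qquad \mathbf z=\sum_{t,g,j}w_{tgj}\mathbf h_j .$$

For each $i=1,\dots,N$, there are two points.

- A *guard* with score $52U+z_i$.
- A *rare point* with score $(2-\sigma)U+z_i$.

The entries of $\mathbf z$ sum to zero. The cheapest way to satisfy the anchors has $U=1$, and the rare points then have average score slightly below 2. Raising the observed ones to 2 must lower the unobserved ones.

### 4.4 The Resulting Distribution

The origin has probability $2/3$, and the probe has probability $\nu^{-1/2}$. Each rare point of Part I has probability $L/(100n)$. Each rare point of Part II has probability $\beta$, where $N(1-\beta)^n=r$. For large $\nu$,

$$\frac{\log\nu}{25n}\le\beta\le\frac{\log\nu}{n}.$$

The anchors and guards are called *common* points, and they share the remaining probability equally. Listed points are treated as distinct outcomes even if their coordinates coincide.

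Since $2^m\le2^L\le\nu^{1/10}$ and $Td\le\nu^{1/20}$, there are at most $5\nu^{3/20}$ common and rare points. Each common point thus has probability at least $2\nu^{-1/4}$. We have used at most $1+3Tm\sqrt p\le p$ variables, and any others are set to zero. The displayed scores show that all coordinates lie in $[-1,1]$.

To separate the classes, take $b^*=-1$ and $w_0^*=2$. In each group of Part I, put weight $800/m$ on each of two opposite matrices. In each group of Part II, put weight $400/m$ on $j=0$. Then $D=0$ in every panel, all $\mathbf u_i$ and $\mathbf z$ vanish, and every positive point has score at least 2. This classifier has $3Tm+1$ nonzero coefficients and $L_1$ norm $2000T+2$. Hence

$$P\in\mathcal P(4Tm,\ 2002T). \tag{5}$$

**Proposition 1** *The vectors $\boldsymbol\xi_j$ can be chosen so that the following holds with probability tending to one as $\nu\to\infty$, uniformly under (3). For every concave penalty $\rho$ and every solution $\hat f$ of (1),*

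$$\mathrm{err}(\hat f)\ \ge\ \frac{\log p}{10^4\,n}\times\begin{cases}Tm&\text{if $\rho$ is not linear on }[0,400/m],\\ T^2\log\nu&\text{if $\rho$ is linear on }[0,400/m].\end{cases}$$

## 5 Discussion

For $p\ge n$, bounded $B$, and the range of parameters in Theorem 1, we have determined the worst-case order of the test error of the best-tuned combined penalty. No other concave penalty improves on it, whereas a slightly convex penalty gains a factor of order at least $\min(k,\log n)$. This is consistent with the simulations of Liu and Wu (2007), which concern particular distributions. Our constants have not been optimized, and the sample sizes that they require are far beyond simulation.

The lower bounds assume that the same penalty is applied to every coefficient and that the variables are used on their given bounded scale. They do not cover adaptive weights, or local solutions such as those of the difference convex algorithm.

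One range remains unsettled. When $B$ grows and $k$ is much larger than $B\log n$, Theorems 1 and 3 differ by a factor of up to order $B$. Theorem 2 closes this gap for penalties that are linear on a fixed interval. We do not know whether its bound extends to all concave penalties.

## Appendix

**Lemma 1** *Let $\rho$ be a concave penalty, and for finitely many real numbers $a_s$ put $v=\sum_sa_s$ and $W=\sum_s|a_s|$. Then $\sum_s\rho(|a_s|)\ge\rho(|v|)$. If equality holds, then $W=|v|$, and either at most one $a_s$ is nonzero or $\rho$ is linear on $[0,W]$.*

**Proof:** The claim is clear if at most one $a_s$ is nonzero. Otherwise, let $\phi(t)=\rho(t)-t\rho(W)/W$. This function is concave on $[0,W]$ and vanishes at both ends, so it is nonnegative. We have

$$\sum_s\rho(|a_s|)=\rho(W)+\sum_s\phi(|a_s|)\ge\rho(W)\ge\rho(|v|).$$

Under equality, $\phi$ vanishes at an interior point and hence on all of $[0,W]$. Thus $\rho$ is linear there. Its slope is positive because $\rho$ is concave, nondecreasing and not identically zero. Then $\rho(W)=\rho(|v|)$ gives $W=|v|$. ∎

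Let $\mathcal E\subset\{1,\dots,N\}$ index the rare points of Part II that are absent from the training set. The *frequency* of a point is the fraction of the training set equal to it.

**Lemma 2** *The vectors $\boldsymbol\xi_j$ can be chosen so that the following hold with probability tending to one, uniformly under (3).*

*(a) The origin has frequency above $1/2$, each common point has frequency at least $\nu^{-1/4}$, and the probe has frequency at most $2\nu^{-1/2}$.*

*(b) Every block of Part I contains an unobserved rare point.*

*(c) $r/2\le|\mathcal E|\le2r$.*

*(d) There is a probability vector $(\omega_1,\dots,\omega_J)$ such that $\big|\sum_j\omega_j\xi_{ji}+I(i\in\mathcal E)/T\big|\le1/N$ for all $i\le N$.*

**Proof:** Part (a) follows from Chernoff's inequality and a union bound, since $n\ge\nu$.

For (b) and (c), we use the negative association of multinomial counts (Joag-Dev and Proschan, 1983). It implies that the probability of observing all points of a set is at most the product of their individual probabilities of being observed. A rare point of Part I is missed with probability $(1-L/(100n))^n\ge e^{-L/64}$. Hence (b) fails with probability at most

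$$Td\exp(-|\mathcal C|e^{-L/64})\le\nu\exp(-e^{L/64}),$$

which tends to zero because $L\ge\Lambda/2$. Also, $|\mathcal E|$ has mean $r$ and variance at most $r$. So (c) fails with probability at most $4/r\le64/\log\nu$.

For (d), fix a set $\mathcal E$ with $|\mathcal E|\le2r$, and draw all $\xi_{ji}$ as independent fair signs. Define

$$Q_j=\prod_{i\in\mathcal E}(1-\xi_{ji}/T),\qquad Y_0=\frac1J\s_{j}Q_j,\qquad Y_i=\frac1J\sum_jQ_j\big\{\xi_{ji}+I(i\in\mathcal E)/T\big\},$$

so that $Y_0$ is the average of $Q_1,\dots,Q_J$. Then $Q_j\ge0$, $EQ_j=1$ and $EQ_j^2=(1+T^{-2})^{|\mathcal E|}\le p^{1/8}$. For $i\ge1$, the variable $Y_i$ has mean zero and variance at most $4p^{1/8}/J$. By Chebyshev's inequality, $Y_0\ge1/2$ and $\max_{i\ge1}|Y_i|\le1/(2N)$, except with probability at most

$$20N^3p^{1/8}/J\le40p^{-3/40}.$$

On this event, $\omega_j=Q_j/(JY_0)$ satisfies (d). The law of $\mathcal E$ does not depend on the signs. By Fubini's theorem, we can fix the signs so that the probability that (c) holds and (d) fails is at most $40p^{-3/40}$. ∎

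**Proof of Proposition 1:** Fix a training set with the properties in Lemma 2, a concave penalty $\rho$, and a solution $(b,\mathbf w)$.

If $b>-1$, lowering it to $-1$ strictly decreases the loss, because the origin has frequency above $1/2$. Hence $b\le-1$. Raising $b$ to $-1$ does not increase the loss, so $(-1,\mathbf w)$ is also a solution. Thus $\mathbf w$ minimizes

$$\frac1n\sum_{i:\,y_i=1}[2-\mathbf x_i^T\mathbf w]_+ +\sum_j\rho(|w_j|), \tag{6}$$

and $(b,\mathbf w)$ misclassifies every positive point whose score is below 1.

If the probe or a common point has score below 1, the error is at least $\nu^{-1/2}$. By (3), this exceeds both claimed bounds for large $\nu$. We therefore assume that all these points have score at least 1, and consider two cases.

*Case 1 ($\rho$ is not linear on $[0,400/m]$).* Consider one panel of Part I. Its anchors give

$$V\ge800,\qquad D\le V/32. \tag{7}$$

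We first build a competitor that uses one variable per group. For each block $i$, choose $\boldsymbol\kappa_i\in\mathcal C$ whose rare point is unobserved. In group $g$, put the whole weight $v_g$ on the matrix with entries $s_{il}=\kappa_{i,(g,l)}$. Leave the coefficients outside the panel unchanged.

The anchor scores do not change, and the new vectors $\mathbf u_i'$ satisfy

$$\|\mathbf u_i'-(V/L)\boldsymbol\kappa_i\|_1=D\le V/32 .$$

Every guard of the panel now has score at least $\frac12(\frac78-\frac34-\frac1{32})V\ge2$. Every observed rare point of the panel has score at least $\frac12(\frac12-\frac14-\frac1{32})V\ge2$. So the loss in (6) has not increased.

By Lemma 1, the penalty has not increased in any group. Since $\mathbf w$ is optimal, equality must hold in Lemma 1 for every group. This has two consequences for $\mathbf w$.

- In every group, $\sum_s|w_{gs}|=|v_g|$, and so $|u_{i,(g,l)}|\le|v_g|/\ell$.
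- If $v_g\ge V/(2m)$, then $v_g\ge400/m$. The group then has exactly one nonzero coefficient, and so $|u_{i,(g,l)}|=v_g/\ell$.

In a group with $v_g<V/(2m)$, both $V/m$ and $|v_g|-V/m$ are at most $2|v_g-V/m|$. Therefore, in all groups,

$$\big|\,\ell\,|u_{i,(g,l)}|-V/m\,\big|\le2|v_g-V/m|.$$

Fix a block $i$, and let $\boldsymbol\pi$ be the sign vector of $\mathbf u_i$, with zeros given the sign $+1$. Summing the last inequality gives

$$\|\mathbf u_i-(V/L)\boldsymbol\pi\|_1\le2D\le V/16 .$$

If $\boldsymbol\pi$ were remote, its guard would have score at most $\frac12(\frac78-1+\frac1{16})V<0$, contrary to our assumption. Hence $\boldsymbol\pi^T\boldsymbol\kappa>3L/4$ for some $\boldsymbol\kappa\in\mathcal C$. The corresponding rare point has score at most $\frac12(\frac12-\frac34+\frac1{16})V<0$.

Thus each of the $Td$ blocks contains a misclassified rare point, and

$$\mathrm{err}(\hat f)\ge\frac{TdL}{100n}\ge\frac{Tm\log p}{400n}.$$

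*Case 2 ($\rho(t)=\theta t$ on $[0,400/m]$, with $\theta>0$).* Setting $w_0=0$ increases the loss by at most twice the frequency of the probe. Since $w_0\ge1$, optimality gives $\rho(1)\le\rho(w_0)\le4\nu^{-1/2}$. Consequently, for large $\nu$,

$$200\theta=m\rho(200/m)\le200m\rho(1)<\nu^{-1/4}. \tag{8}$$

We claim that every $\mathbf v\in\mathbf R^m$ with $V-32D\ge200$ satisfies

$$\sum_g\rho(|v_g|)\ge200\theta,\qquad\text{with equality only if }\mathbf v=(200/m)\mathbf 1. \tag{9}$$

Indeed, if $V\le400$, then

$$\sum_g\rho(|v_g|)\ge\theta\sum_g\min(v_g,V/m)=\theta(V-D/2)\ge\theta(200+31D).$$

Equality in (9) then forces $D=0$ and $V=200$. If $V>400$, multiply $\mathbf v$ by $400/V$, which does not increase its penalty. The new vector has $V=400$ and $D\le400/32$, so the same calculation bounds its penalty below by $\theta(400-400/64)>200\theta$. This proves (9).

Now consider one panel of Part II at the solution. Let $G$ be the contribution of its anchors to the loss in (6), plus $\sum_g\rho(|v_g|)$. Let $\mu=(V-32D)/100\ge1$ be its smallest anchor score. If $\mu\ge2$, then (9) applies directly. If $\mu<2$, apply (9) to $(2/\mu)\mathbf v$. Concavity, Lemma 2(a) and (8) give

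$$G\ge\nu^{-1/4}(2-\mu)+(\mu/2)\,200\theta>200\theta .$$

By Lemma 1, the contribution of Part II to (6) is therefore at least $200\theta T$. Equality requires $V=200$ in every panel, and zero loss on all guards and observed rare points of Part II.

This value is attained. With $\omega_j$ from Lemma 2(d), take $w'_{tg0}=0$ and $w'_{tgj}=200\omega_j/m$ for $j\ge1$. The penalty is $200\theta T$, all anchors of Part II have score 2, and $U'=1$. Write $\boldsymbol\zeta=\sum_j\omega_j\boldsymbol\xi_j$, so that $z_i'=50T(\zeta_i-\bar\zeta)$. Parts (c) and (d) of Lemma 2 yield

$$z_i'\ \ge\ -50\,I(i\in\mathcal E)+\frac{50|\mathcal E|-100T}{N}\ \ge\ -50\,I(i\in\mathcal E)+\sigma,$$

where we used $r\ge6T$, which holds for large $\nu$. All guards and observed rare points of Part II thus have score at least 2.

The variables of Part II enter no other term of (6), so the solution must also attain the value $200\theta T$. It follows that $U=1$, that $z_i\ge-50$ for all $i$, and that $z_i\ge\sigma$ for $i\notin\mathcal E$. Since the $z_i$ sum to zero,

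$$\sum_{i\in\mathcal E}(-z_i)\ge\sigma(N-|\mathcal E|)\ge4r.$$

The indices in $\mathcal E$ with $z_i>-1$ contribute at most $2r$ to this sum, and each other index contributes at most 50. Hence at least $r/25$ rare points have $z_i\le-1$, and their scores are at most $1-\sigma<1$. We conclude that

$$\mathrm{err}(\hat f)\ge\frac{r\beta}{25}\ge\frac{T^2(\log p)(\log\nu)}{10^4\,n}.\qquad ∎$$

**Proof of Theorem 1:** We may take $\delta_\nu=1$ for small $\nu$. For large $\nu$, let

$$T=\min(\lfloor B/2002\rfloor,\lfloor k/4\rfloor),\qquad m=\min(\Lambda,\lfloor k/(4T)\rfloor).$$

Then (3) holds, and (5) gives $P\in\mathcal P(k,B)$. Either $Tm\ge k/8$, or $Tm=T\Lambda\ge\Lambda\min(B/4004,k/8)$. In both cases $Tm\ge c\min(k,B\log\nu)$. Since $T^2\log\nu\ge Tm$, Proposition 1 gives the result for every concave penalty. ∎

**Proof of Theorem 2:** Let $T=\lfloor B/2002\rfloor$ and $m=\lceil400/\epsilon\rceil$. Then (3) holds once $\nu$ is large in terms of $\epsilon$. Moreover, $4Tm\le B(1+1/\epsilon)\le k$, so $P\in\mathcal P(k,B)$. Since $400/m\le\epsilon$, the second bound of Proposition 1 applies. ∎

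The next lemma is Maurey's sampling argument, as used by Schapire et al. (1998).

**Lemma 3** *Let $n\ge2$ and $\|\mathbf w\|_1\le R$. There is a random vector $\tilde{\mathbf w}$ with at most $K=\lceil512R^2\log n\rceil$ nonzero entries such that, for each $\mathbf x\in[-1,1]^p$, the event $|\mathbf x^T(\tilde{\mathbf w}-\mathbf w)|>1/8$ has probability at most $n^{-3}$.*

**Proof:** Assume $\mathbf w\ne\mathbf 0$, and let $\mathbf e_j$ be the $j$th coordinate vector. Average $K$ independent vectors, each equal to $\|\mathbf w\|_1\mathrm{sign}(w_j)\mathbf e_j$ with probability $|w_j|/\|\mathbf w\|_1$. Hoeffding's inequality bounds the probability in question by $2\exp\{-K/(128R^2)\}\le n^{-3}$. ∎

**Proof of Theorem 3:** We use the following bound of Blumer et al. (1989). Suppose that a class of sets cuts at most $\Pi$ subsets from any $2n$ points, and let $t\ge8/n$. Then the probability that the sample misses some member of measure greater than $t$ is at most $2\Pi\,2^{-nt/2}$.

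For the sets $\{yf(\mathbf x)\le1/4\}$ with $f$ using at most $s$ variables, Sauer's lemma gives $\Pi\le p^s(2n+1)^{s+2}$. Take a union bound over $1\le s\le p$. With probability at least $1-1/n$, every such $f$ satisfies

$$\min_iy_if(\mathbf x_i)>1/4\quad\Longrightarrow\quad P(yf(\mathbf x)\le1/4)\le Cs\log(np)/n. \tag{10}$$

Comparison with $(b^*,\mathbf w^*)$ shows that the optimal value of (1) is at most $\lambda\{(1-\gamma)k+\gamma B\}\le1/(2n)$. Hence every training margin of $\hat f$ is at least $1/2$, and

$$(1-\gamma)\sum_j\min(|\hat w_j|/\epsilon,1)+\gamma\|\hat{\mathbf w}\|_1\le(1-\gamma)k+\gamma B.$$

In case (a), at most $3k$ coefficients have size at least $\epsilon$, and the others have $L_1$ norm at most $3k\epsilon$. Apply Lemma 3 to those others. In case (b), apply it to $\hat{\mathbf w}$ with $R=B$. This gives a random function $\tilde f$ with at most $Ck$ variables in case (a), and at most $CB^2\log n$ in case (b).

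By a union bound and Markov's inequality, some realization has $|\tilde f-\hat f|\le1/8$ at all training points and outside a set of $P$-measure at most $1/n$. Its training margins are at least $3/8$, and

$$\mathrm{err}(\hat f)\le P(y\tilde f(\mathbf x)\le1/4)+1/n .$$

Now apply (10). ∎

**Proof of Theorem 4:** Let $F(\mathbf w)=\|\mathbf w\|_q^2/2$. For $1<q\le2$, this function is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994). Our choice of $q$ also gives $\|\cdot\|_1\le e\|\cdot\|_q$.

Take $n+1$ observations, and let $f$ be fitted to all of them, with coefficient vector $\mathbf w$. There are multipliers $\alpha_j\ge0$ such that

$$\nabla F(\mathbf w)=\sum_j\alpha_jy_j\mathbf x_j,\qquad \sum_j\alpha_jy_j=0,\qquad \alpha_j\{y_jf(\mathbf x_j)-1\}=0 .$$

Hence $\sum_j\alpha_j=\|\mathbf w\|_q^2\le B^2$.

Let $f'$, with coefficient vector $\mathbf w'$, be fitted without observation $i$. Suppose that $\Delta=1-y_if'(\mathbf x_i)\ge1/2$. If the remaining observations all have the same label, then $i$ is the only member of its class. This happens for at most one $i$.

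Otherwise, each class contains a remaining observation at which $f'$ has margin exactly 1. If not, we could shift the intercept and shrink $\mathbf w'$. Choose such an observation $j$ with $y_j=-y_i$. Then $y_i(f-f')(\mathbf x_j)\le0$, and so

$$\Delta\le y_i(f-f')(\mathbf x_i)\le y_i(\mathbf x_i-\mathbf x_j)^T(\mathbf w-\mathbf w')\le2e\|\mathbf w-\mathbf w'\|_q .$$

On the other hand, strong convexity and $F(\mathbf w')\le F(\mathbf w)$ give

$$\frac{q-1}2\|\mathbf w-\mathbf w'\|_q^2\le\nabla F(\mathbf w)^T(\mathbf w-\mathbf w')=\sum_l\alpha_l\{1-y_lf'(\mathbf x_l)\}\le\alpha_i\Delta .$$

Together these imply $\alpha_i\ge(q-1)\Delta/(8e^2)\ge1/(120\log p)$. Thus at most $120B^2\log p+1$ observations have leave-one-out margin at most $1/2$. Taking expectations and using exchangeability completes the proof. ∎
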